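# Exact amplification rates in probability and in expectation for discrete least squares at beta distributed random points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much polynomial least squares with $m$ independent beta distributed points amplifies the best approximation error and the noise. Consider the uniform density on an interval and a polynomial space of dimension $n$, with $n\ll m\ll n^2$. The inverse of the smallest eigenvalue of the Gramian is $\exp((1+o(1))\,n^2/m)$ in probability. Its expectation, and the best constant in the mean-square error estimate, are $\exp\big((1+o(1))\,n^2/((3-4\ln2)m)\big)$. Consequently, zero-mean noise contributes the optimal amount $\sigma^2n/m$ above two distinct sharp thresholds: $m=n^2/\ln n$ in probability and $m=n^2/((3-4\ln 2)\ln n)$ in expectation. We compute the constants for every beta density with a Jacobi parameter larger than $-1/2$ and for every positive moment. In any fixed dimension, and for all convex downward closed multi-index sets, we determine the exponents up to constant factors, together with their dependence on the confidence level. No truncation operator is used. As an application, we find the exact exponential loss that any method incurs when it recovers a univariate analytic function from evaluations with small noise.

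**Keywords:** discrete least squares, noisy evaluations, multivariate polynomial approximation, large deviations, potential theory, smallest eigenvalue.

**MSC:** 41A10, 41A17, 41A25, 60F10, 62G08.

## 1 Introduction

Polynomial least squares with evaluations at random points is a standard tool in uncertainty quantification and in regression with random design. If the sampling measure can be chosen freely, then about $n\ln n$ independent points suffice for a space of dimension $n$, see [6] and the survey [12]. Often the measure is imposed by the problem, and the basic model is then a product of beta distributions, such as the uniform measure on a cube. The question is how the number $m$ of points, the dimension $n$ and the confidence level determine the error.

Migliorati, Nobile and Tempone [14], building on [4, 5, 13, 15], split this error into three parts. These are due to the best approximation error, to the offset (conditional mean) of the noise, and to its zero-mean fluctuations. They bound all three under a condition that reads $m/\ln m\gtrsim n^2$ for the uniform density. Their estimates in expectation need a bounded target and a truncated estimator. The analysis shows that the Gramian is close to the identity, and gives no information once the condition fails.

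Below that threshold, the available results mostly concern deterministic points on an interval. For equispaced points the amplification lies between $e^{cn^2/m}$ and $e^{Cn^2/m}$ [7], which underlies the impossibility theorem of [19]. Finer information comes from constrained equilibrium problems [8, 20]. The lower bound was extended in [1] to deterministic points equidistributed with respect to a Jacobi weight. For random points on an interval, Xu and Zhang [24] proved a lower bound in probability that loses a small power of $m$ in the exponent. This shows that the quadratic rule is essentially needed for stability. To our knowledge, the exact rates for random points were not known, either in probability or in expectation, and neither was the order of the exponent in several variables.

The aim of this paper is to find these rates. For the uniform density the results are as follows.

- In dimension $d$, for tensor product or total degree spaces, the best constant in the mean-square estimate is $\exp(\Theta((n^2/m)^{1/d}))$ when $Cn\le m\le cn^2$. The untruncated projection is quasi-optimal for all square-integrable targets if and only if $m\gtrsim n^2$.
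- The fluctuations need fewer points. They contribute $(1+o(1))\sigma^2n/m$ down to $m\asymp n^2/(\ln n)^d$, and no further. The logarithm thus moves from the numerator to the denominator.
- For $d=1$ the exponent is asymptotic to $n^2/m$ in probability and to $n^2/((3-4\ln2)m)\approx4.397\,n^2/m$ in expectation. Hence the two modes of convergence have different sharp thresholds.

The constant in probability is the one that the constrained equilibrium theory suggests for deterministic points. The constant in expectation is produced by rare samples that are depleted near an endpoint. To compute it we bound the amplification by a linear statistic of the sample, built from the Green function of one of a small number of slit domains. We then prove that a single gap at the endpoint is the worst case. The local estimates borrow the idea of good intervals from [11] and the combination of small-ball and Vapnik–Chervonenkis bounds from [10].

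In contrast with [14], our constants depend on $d$, and we do not treat all downward closed sets. The Chebyshev density is not covered, and exact constants are obtained only for $d=1$.

The paper is organized as follows. Section 2 describes the setting and recalls known results. Section 3 contains the estimates in expectation (Section 3.1) and in probability (Section 3.2). Section 4 applies them to analytic functions. Section 5 collects the intermediate results, including the large deviation estimate, and Section 6 concludes.

## 2 Discrete least squares with noisy evaluations at beta distributed points

Let $\Gamma=[-1,1]^d$. Let $\mu$ be the product of $d$ copies of the probability measure $\mu_1$ with density proportional to $(1-y)^{\theta_1}(1+y)^{\theta_2}$. Up to a reflection $\theta_1\ge\theta_2>-1$, and we assume $\theta_1>-1/2$. Set
$$\gamma:=2\theta_1+2>1,\qquad \gamma':=2\theta_2+2\le\gamma,\qquad \kappa:=\frac{2^{1-\gamma}}{\gamma\,\mathcal B(\theta_1+1,\theta_2+1)},$$
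where $\mathcal B$ is the beta function. In the variable $\varphi=\arccos y$, the density of $\mu_1$ is
$$\frac{\sin^{\gamma-1}(\varphi/2)\cos^{\gamma'-1}(\varphi/2)}{\mathcal B(\theta_1+1,\theta_2+1)}\sim\kappa\gamma\varphi^{\gamma-1}\qquad(\varphi\to0).\tag{1}$$
The uniform density has $\gamma=2$ and $\kappa=1/4$. We write $\|\cdot\|$ for the norm of $L^2_\mu$. The letters $c,C$ denote positive constants that depend only on $d,\theta_1,\theta_2$, unless stated otherwise, and may change from line to line.

For a finite downward closed set $\Lambda\subset\mathbb N_0^d$, let $\mathbb P_\Lambda$ be the span of the monomials $y^q$ with $q\in\Lambda$, and let $n:=\#\Lambda$. Let $N_i-1$ be the largest degree in $y_i$, and put $N:=\max_iN_i$ and $\bar n:=\prod_iN_i$.

**Definition 1.** The set $\Lambda$ is *regular* if it contains every $q$ such that $q_i<N_i/d$ for all $i$.

A downward closed set that consists of the lattice points of a convex set is regular. This includes all isotropic and anisotropic tensor product and total degree sets. From now on $\Lambda$ is regular, so that $d^{-d}\bar n\le n\le\bar n$ and $N\le n$.

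We observe $z_j=u(y_j)+\eta_j$ for $j=1,\dots,m$. Here $u\in L^2_\mu$, the pairs $(y_j,\eta_j)$ are i.i.d., and $y_j$ has law $\mu$. As in [14], the offset is $\bar\eta(y):=\mathbb E(\eta|y)$ and the fluctuation is $\tilde\eta:=\eta-\bar\eta(y)$. We consider two models:

- **unbounded noise:** $\|\bar\eta\|<\infty$ and $\mathbb E(\tilde\eta^2|y)\le\sigma^2$;
- **bounded noise:** $|\bar\eta|\le\bar\eta_{\max}$ and $|\tilde\eta|\le\tilde\eta_{\max}$.

Let $\|v\|_m^2:=m^{-1}\sum_jv(y_j)^2$, and let $\Pi^m$ be the orthogonal projection onto $\mathbb P_\Lambda$ for this seminorm. It acts on functions and on data vectors, and is almost surely well defined for $m\ge n$. The estimator is $w:=\Pi^m\mathbf z$. The best approximation errors in $L^2_\mu$ and in the uniform norm are denoted by $e_n(u)$ and $e_n^\infty(u)$.

### 2.1 Algebraic formulation

Let $\psi(y)\in\mathbb R^n$ be the vector of the values of an orthonormal basis of $\mathbb P_\Lambda$, and let $\mathbf G:=m^{-1}\sum_j\psi(y_j)\psi(y_j)^\top$. We study the three quantities
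$$\lambda:=\lambda_{\min}(\mathbf G),\qquad T:=\frac{\operatorname{tr}\mathbf G^{-1}}n,\qquad Q:=\sup_{u\in L^2_\mu\setminus\mathbb P_\Lambda}\frac{\mathbb E\|u-\Pi^mu\|^2}{e_n(u)^2}.$$
The number $\lambda^{-1/2}$ is the worst-case amplification of deterministic noise. We have $Q\ge1$ and $1/(n\lambda)\le T\le1/\lambda$. Also $\lambda\le1$, because constants belong to $\mathbb P_\Lambda$. The triangle inequality gives
$$\mathbb E\|\Pi^mv\|^2\le4Q\|v\|^2,\qquad v\in L^2_\mu.\tag{2}$$

Write $\Pi^m\mathbf z=\sum_jz_j\xi_j$ with $\xi_j\in\mathbb P_\Lambda$. Then $\sum_j\|\xi_j\|^2=nT/m$. Hence, given the points, the mean of $\|\Pi^m\tilde\eta\|^2$ is at most $T\sigma^2n/m$, with equality if the conditional variance is constant and equal to $\sigma^2$. With unbounded noise it follows that
$$\mathbb E\|u-w\|^2\le2Q\,e_n(u)^2+8Q\,\|\bar\eta\|^2+\mathbb E(T)\,\frac{\sigma^2n}m.\tag{3}$$

### 2.2 Previous results

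Let $S_\Lambda(y):=|\psi(y)|^2$ and $K:=\sup S_\Lambda$, so that $\|p\|_\infty^2\le K\|p\|^2$ on $\mathbb P_\Lambda$. For univariate polynomials of degree less than $N$, the classical estimate of the Christoffel function [17] reads
$$S(\cos\varphi)\asymp N(\varphi+1/N)^{1-\gamma}(\pi-\varphi+1/N)^{1-\gamma'}.$$
Comparing $\Lambda$ with tensor product sets, we obtain
$$K\asymp n^\gamma,\qquad \int S_\Lambda^h\,d\mu\le Cn^{\gamma(h-1)}\quad\text{for }h:=2\gamma/(\gamma-1).\tag{4}$$
The estimates of [5, 14] require $m/\ln m\gtrsim K$. For Gaussian noise and $u\in\mathbb P_\Lambda$, the last term in (3) is the minimax risk over all estimators [16]. Our lower bounds for $\mathbb E(T)$ therefore apply to every method.

We shall use the Remez inequality of [3]. If $B\subset\mathbb R^d$ is a convex body, $E\subset B$ is measurable and $q$ has total degree at most $k$, then
$$\sup_B|q|\le(4d|B|/|E|)^k\sup_E|q|.\tag{5}$$

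## 3 Convergence estimates for discrete least squares

For $R>0$ define
$$D(R):=\prod_{i=1}^d\min(R,N_i),\qquad V(R):=m\,(D(R)/\bar n)^\gamma .$$
Up to constants, $V(R)$ is the expected number of points in the corner $\{\varphi_i\le R/N_i\ \forall i\}$. For $R\ge1$, $D(R)$ counts the degrees of freedom of $\mathbb P_\Lambda$ in that corner. For $m\ge\bar n$, let $\omega\in(0,N]$ be the scale at which the two balance:
$$D(\omega)=(\bar n^\gamma/m)^{1/(\gamma-1)}.$$
If all the $N_i$ are equal, then $\omega=(\bar n^\gamma/m)^{1/(d(\gamma-1))}$. In general, for $0<R\le R'\le N$,
$$\frac{R'}R\le\frac{D(R')}{D(R)}\le\Big(\frac{R'}R\Big)^d,\qquad\frac{V(R)}{D(R)}=\Big(\frac{D(R)}{D(\omega)}\Big)^{\gamma-1}.\tag{6}$$
In particular, $\omega$ is bounded if and only if $n^\gamma/m$ is bounded, and $N/\omega$ is large if and only if $m/n$ is large.

The exact constants concern the regime
$$d=1,\qquad m/n\to\infty,\qquad m/n^\gamma\to0.\tag{7}$$
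Equivalently, $\omega=(n^\gamma/m)^{1/(\gamma-1)}\to\infty$ and $\omega=o(n)$. For $s\ge0$ put
$$I(s):=\int_0^\infty\frac{e^{-2s\tau}\,d\tau}{\cosh^\gamma(\tau/2)},\qquad A(s):=2\max_{b>0}\big(b-\kappa I(s)b^\gamma\big)=\frac{2(1-1/\gamma)}{(\gamma\kappa I(s))^{1/(\gamma-1)}}.\tag{8}$$
The function $A$ is analytic on $[0,\infty)$, strictly increasing and unbounded. For the uniform density $I(0)=2$ and $I(1)=4\int_0^1x^2(1+x)^{-2}dx=2(3-4\ln2)$, so that
$$A(0)=1,\qquad A(1)=\frac1{3-4\ln2}.$$

### 3.1 Convergence estimates in expectation

**Theorem 1.** *For any $d$, any regular $\Lambda$ and any $m\ge Cn$,*
$$c\omega-C\le\ln Q\le C(1+\omega),\qquad c\omega-C\le\ln\mathbb E(\lambda^{-1})\le C(1+\omega).\tag{9}$$
*In particular, $Q$ stays bounded if and only if $n^\gamma/m$ does. With unbounded noise,*
$$\mathbb E\|u-w\|^2\le e^{C(1+\omega)}\Big(e_n(u)^2+\|\bar\eta\|^2+\frac{\sigma^2n}m\Big).$$
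*As $n\to\infty$, we have $\mathbb E(T)\to1$ if $\omega\le c\ln n$, and $\mathbb E(T)\to\infty$ if $\omega\ge C\ln n$.*

For isotropic sets, the last threshold is $m\asymp n^\gamma/(\ln n)^{d(\gamma-1)}$.

*Proof.* The upper bounds in (9) follow from Lemma 3(ii) and Lemma 5(i) in Section 5. For the lower bounds take $k=\lfloor c\omega\rfloor$ with $c$ small. By (6), $V(k)\le c^{\gamma-1}D(k)$, so Lemma 6(i) applies once $\omega$ exceeds a constant. For bounded $\omega$ the lower bounds are trivial. The error estimate follows from (3) and $T\le1/\lambda$. The last assertion follows from (9), Lemma 4 and $T\ge1/(n\lambda)$. □

**Theorem 2.** *In the regime (7),*
$$\ln Q\sim A(1)\,\omega,\qquad\ln\mathbb E(\lambda^{-s})\sim sA(s)\,\omega\quad\text{for every }s>0.$$
*If $m\sim r\,n^\gamma/(\ln n)^{\gamma-1}$ with $r>0$ fixed, then $\mathbb E(T)\to1$ for $r>A(1)^{\gamma-1}$, and $\mathbb E(T)\to\infty$ for $r<A(1)^{\gamma-1}$.*

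*Proof.* The lower bounds are Lemma 7. By Lemma 3(ii), for a large constant $H$ the event $\{\ln\lambda^{-1}>H\omega\}$ contributes at most $e^{-sH\omega}\mathbb E(\lambda^{-2s})\le1$ to $\mathbb E(\lambda^{-s})$.

Divide $[0,H]$ into intervals of length at most $\varepsilon$. By Theorem 6, the event that $\omega^{-1}\ln\lambda^{-1}$ lies in a given interval contributes at most $\exp((sA(s)+s\varepsilon+o(1))\omega)$. Letting $\varepsilon\to0$ gives the upper bound for the moments. Lemma 5(i) then gives the upper bound for $Q$.

In the last assertion $\omega\sim r^{-1/(\gamma-1)}\ln n$. Thus $\mathbb E(\lambda^{-1})=n^{x+o(1)}$ with $x=A(1)r^{-1/(\gamma-1)}$. We conclude by Lemma 4 if $x<1$, and by $T\ge1/(n\lambda)$ if $x>1$. □

### 3.2 Convergence estimates in probability

For $\alpha\in(0,1/2]$ and $m\ge\bar n+\ln\alpha^{-1}$, define $\omega_\alpha\in[\omega,N]$ by
$$D(\omega_\alpha)=\max\Big\{D(\omega),\ \big(\bar n^\gamma\ln(\alpha^{-1})/m\big)^{1/\gamma}\Big\}.$$

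**Theorem 3.** *For any $d$, any regular $\Lambda$, any $\alpha\in(0,1/2]$ and any $m\ge C(n+\ln\alpha^{-1})$,*
$$\Pr\big(\ln\lambda^{-1}\le C(1+\omega_\alpha)\big)\ge1-\alpha,\qquad\Pr\big(\ln\lambda^{-1}\ge c\omega_\alpha-C\big)>\alpha.\tag{10}$$
*Thus $\lambda^{-1}$ stays bounded with probability $1-\alpha$ if and only if $m\gtrsim n^\gamma\ln\alpha^{-1}$. With bounded noise, with probability at least $1-2\alpha$,*
$$\|u-w\|^2\le e^{C(1+\omega_\alpha)}\Big(e_n^\infty(u)^2+\bar\eta_{\max}^2+\tilde\eta_{\max}^2\,\frac{n+\ln\alpha^{-1}}m\Big).\tag{11}$$
*As $n\to\infty$, we have $T\to1$ in probability if $\omega\le c\ln n$, and $T\to\infty$ in probability if $\omega\ge C\ln n$.*

*Proof.* Let $M$ be a large constant and $R=\max(1,M\omega_\alpha)$. The condition on $m$ and (6) ensure that $R\le N$. They also give $V(R)\ge M^{\gamma-1}D(R)$ and $V(R)\ge M^\gamma\ln\alpha^{-1}$. Lemma 3(i) yields the first bound in (10).

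For the second, take $k=\lfloor c\omega_\alpha\rfloor$, which we may assume to be large. If $\omega_\alpha=\omega$, use Lemma 6(i). Otherwise $V(k)\le c^\gamma\ln\alpha^{-1}$, and for small $c$ Lemma 6(ii) gives a probability of at least $\frac34\sqrt\alpha>\alpha$.

Subtracting a best uniform approximation from $u$, we get
$$\|u-w\|\le e_n^\infty(u)+\lambda^{-1/2}\big(e_n^\infty(u)+\bar\eta_{\max}+\|\Pi^m\tilde\eta\|_m\big).$$
Given the points, $m\|\Pi^m\tilde\eta\|_m^2$ is the squared length of a rank $n$ orthogonal projection of a vector with independent, centred, bounded entries. By [9], it is at most $\tilde\eta_{\max}^2(2n+3\ln\alpha^{-1})$ with probability at least $1-\alpha$. This proves (11).

The assertions on $T$ follow from Lemma 4 with (9), and from Lemma 6(i) with $T\ge1/(n\lambda)$. □

**Theorem 4.** *In the regime (7),*
$$\omega^{-1}\ln\lambda^{-1}\to A(0)\quad\text{in probability.}$$
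*For fixed $x>0$ and $\alpha=e^{-x\omega}$, the $(1-\alpha)$-quantile of $\ln\lambda^{-1}$ is asymptotic to $\omega\min_{s>0}(A(s)+x/s)$. If $m\sim r\,n^\gamma/(\ln n)^{\gamma-1}$, then $T\to1$ in probability for $r>A(0)^{\gamma-1}$, and $T\to\infty$ in probability for $r<A(0)^{\gamma-1}$.*

*Proof.* The first assertion follows from Lemma 7 and from Theorem 6 with $s$ small. The last one then follows from Lemma 4, as in Theorem 2.

The function $\Psi(s)=sA(s)$ is convex by Theorem 2. It is analytic and not affine, hence strictly convex. The one-sided Gärtner–Ellis theorem [18] states that if the normalized cumulant generating functions converge on $(0,\infty)$ to a differentiable, strictly convex $\Psi$, then the upper tail at the level $\Psi'(s)$ has rate $s\Psi'(s)-\Psi(s)$. Here this means
$$\Pr\big(\ln\lambda^{-1}>\Psi'(s)\omega\big)=\exp\big(-(s^2A'(s)+o(1))\omega\big).$$
The rate $s^2A'(s)$ increases strictly from $0$, and it tends to infinity because $A$ is unbounded. At the point where it equals $x$, the function $A(s)+x/s$ attains its minimum, and this minimum is $\Psi'(s)$. □

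For the uniform density and $m\sim rn^2/\ln n$ with $1<r<1/(3-4\ln2)$, the contribution of the fluctuations is therefore asymptotically optimal for a typical sample. Its expectation is larger by a power of $n$.

## 4 The case of analytic functions

Fix $\beta>0$. Let $\mathcal A$ be the class of real functions on $\Gamma$ that extend holomorphically, with modulus at most one, to the polyellipse $\{\cos\varphi:|\operatorname{Im}\varphi|<\beta\}^d$. For the tensor product set with $N_i=N$, truncation of the Chebyshev series gives $e_n(u)\le C_\beta e^{-\beta N}$ on $\mathcal A$, and
$$\omega=N\,(N/m^{1/d})^{1/(\gamma-1)}.\tag{12}$$

Without noise, take $N$ to be a small multiple of $m^{1/d}$. Theorem 1 then gives a mean-square error of at most $C_\beta\exp(-c_\beta m^{1/d})$. The condition $m/\ln m\gtrsim K$ would only allow $N\lesssim(m/\ln m)^{1/(\gamma d)}$.

With noise, no method can avoid the amplification. For independent $\mathcal N(0,\sigma^2)$ noise, let $\mathcal R:=\inf_{\hat u}\sup_{u\in\mathcal A}\mathbb E\|u-\hat u\|^2$, where the infimum is over all estimators. The next result is a two-sided statistical counterpart of the impossibility theorems in [1, 19, 24].

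**Theorem 5.** *Let $\sigma=e^{-\beta N}$, and let $m\to\infty$ in such a way that the quantity (12) satisfies $\omega/\ln m\to\infty$ and $\omega/N\to0$. Then $\ln(\mathcal R/\sigma^2)\asymp\omega$. For $d=1$, $\ln(\mathcal R/\sigma^2)\sim A(1)\omega$. Both rates are attained by discrete least squares.*

For the uniform density on an interval and $\sqrt{m\ln m}\ll\ln\sigma^{-1}\ll m$, this reads
$$\mathcal R=\sigma^2\exp\Big(\frac{(1+o(1))\ln^2\sigma^{-1}}{(3-4\ln2)\,\beta^2\,m}\Big).$$

*Proof.* The upper bounds follow from (3) and Theorems 1 and 2.

For the lower bounds fix $\varepsilon\in(0,1/2)$. Let $\mathbf G,\lambda,K$ refer to the tensor product space with $N_i=\lfloor(1-\varepsilon)N/d\rfloor$. By Bernstein's inequality, the polynomials in this space with $\|p\|\le\varrho:=K^{-1/2}e^{-\beta(1-\varepsilon)N}$ belong to $\mathcal A$.

Give the orthonormal coefficients of $p$ independent $\mathcal N(0,\varrho^2/m^2)$ priors. We may assume $\|\hat u\|\le1$. The event $\|p\|>\varrho$ then contributes at most $Ce^{-cm^2}=o(\sigma^2/m)$ to the Bayes risk. The posterior covariance is $(m\mathbf G/\sigma^2+m^2\varrho^{-2}\mathbf I)^{-1}$. With $H:=\varrho^2/(m\sigma^2)$, we obtain
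$$\mathcal R+o(\sigma^2/m)\ge\frac{\sigma^2}{2m}\,\mathbb E\min(\lambda^{-1},H)\ge\frac{\sigma^2}{2m}\Big(\mathbb E(\lambda^{-1})-\frac{\mathbb E(\lambda^{-2})}H\Big).$$
Since $H=e^{2\beta\varepsilon N}/(mK)$, the last quotient tends to zero by Lemma 3(ii). The scale associated with the smaller space is asymptotic to $((1-\varepsilon)/d)^{\gamma/(\gamma-1)}\omega$. We conclude by Theorems 1 and 2, letting $\varepsilon\to0$. □

## 5 Intermediate results

### 5.1 Local sampling inequalities

Fix $R\ge1$ and let $J_i:=\lceil N_i/R\rceil$. Divide the range $[0,\pi]$ of $\varphi_i$ into $J_i$ equal intervals. This partitions $\Gamma$ into cells $B_l$, where $1\le l_i\le J_i$, with angular centres $\varphi^l_i=\pi(l_i-\frac12)/J_i$. By (1),
$$\mu(B_l)\asymp\prod_iJ_i^{-1}\Big(\frac{l_i}{J_i}\Big)^{\gamma-1}\Big(\frac{J_i+1-l_i}{J_i}\Big)^{\gamma'-1}.\tag{13}$$
With $\langle l\rangle:=1+|l|$ and $\bar l_i:=\min(l_i,J_i+1-l_i)$, it follows that
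$$\mu(B_l)\le C\langle l-l'\rangle^C\mu(B_{l'}),\qquad m\mu(B_l)\ge cV(R)\prod_i\bar l_i^{\,\gamma-1}.\tag{14}$$

Let $\mu^l$ be $\mu$ conditioned on $B_l$. Its density with respect to normalized Lebesgue measure on $B_l$ is bounded in $L^{1+c}$, uniformly in $l$ and $R$. By Hölder's inequality and (5), every nonzero $q$ of degree at most $k\ge1$ in each variable satisfies
$$\mu^l\big(|q|\le e^{-x}\sup\nolimits_{B_l}|q|\big)\le Ce^{-cx/k},\qquad x>0.\tag{15}$$

For $p\in\mathbb P_\Lambda$, put $M_l:=\sup_{B_l}|p|$ and $x_l:=\mu(B_l)M_l^2$. We call $B_l$ *dominant* for $p$ if $x_{l'}\le\langle l-l'\rangle^{d+1}x_l$ for all $l'$.

**Lemma 1.** *We have $\|p\|^2\le C\sum_{B_l\text{ dominant}}x_l$. If $B_l$ is dominant, then*
$$|p(\cos\varphi_1,\dots,\cos\varphi_d)|\le CM_l\prod_i(1+J_i|\varphi_i-\varphi_i^l|)^Ce^{N_i|\operatorname{Im}\varphi_i|},\qquad\varphi\in\mathbb C^d.\tag{16}$$

*Proof.* Given $l'$, choose $l$ that maximizes $x_l\langle l-l'\rangle^{-d-1}$. Since $\langle\cdot\rangle$ is submultiplicative, $B_l$ is dominant. Moreover $x_{l'}\le x_l\langle l-l'\rangle^{-d-1}$. Summing over $l'$ proves the first claim.

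For real $\varphi$, (16) follows from (14), evenness and periodicity. It extends to complex $\varphi$ one variable at a time. To see this, multiply by $e^{\pm\mathrm iN_i\varphi_i}(J_i(\varphi_i-\varphi_i^l)\pm\mathrm i)^{-C}$ and apply the maximum principle for bounded functions in the half-plane $\pm\operatorname{Im}\varphi_i>0$. □

**Lemma 2.** *There is a constant $C_1$ with the following property. If $m\mu(B_l)\ge C_1D(R)$, then outside an event of probability at most $Ce^{-m\mu(B_l)/C_1}$, every $p\in\mathbb P_\Lambda$ for which $B_l$ is dominant satisfies*
$$x_l\le\frac{e^{C_1R}}m\sum_{y_j\in B_l}p(y_j)^2.$$

*Proof.* Normalize $M_l=1$. Let $\rho\ge2$ and $k=\lceil\rho R\rceil$. The $i$-th side of $B_l$ has length at most $(\pi/J_i)\sin\varphi_i^l$. For $0\le\operatorname{Re}\varphi\le\pi$,
$$|\cos\varphi-\cos\varphi_i^l|=2\Big|\sin\frac{\varphi+\varphi_i^l}2\,\sin\frac{\varphi-\varphi_i^l}2\Big|\ge\frac1\pi|\varphi-\varphi_i^l|\sin\varphi_i^l .$$
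Hence the Bernstein ellipse of parameter $\rho$ around this side consists of points $\cos\varphi$ with $|\varphi-\varphi_i^l|\le\pi^2\rho/J_i$. By (16), $|p|\le e^{C_2k}$ on the product of these ellipses, with $C_2$ independent of $\rho$.

Truncate the Chebyshev expansion of $p$ on $B_l$ at degree $k$ in each variable. The resulting polynomial $q$ has degree at most $\min(k,N_i-1)$ in $y_i$. It therefore lies in a fixed space of dimension at most $(3\rho)^dD(R)$, and
$$\sup_{B_l}|p-q|\le C(e^{C_2}/\rho)^k.$$
By (15) there is $C_3$, independent of $\rho$, such that
$$E_q:=\{y\in B_l:|q(y)|\ge e^{-C_3k}\sup\nolimits_{B_l}|q|\}$$
has $\mu^l(E_q)\ge1/2$. Now fix $\rho$ so large that $\sup_{B_l}|p-q|\le e^{-C_3k}/4$. Then $|p|\ge e^{-C_3k}/2$ on $E_q$.

The sets $E_q$ form a class of Vapnik–Chervonenkis dimension at most $CD(R)$. The cell contains $\ell\ge m\mu(B_l)/2$ points, except with probability $e^{-m\mu(B_l)/8}$. Given $\ell$, and provided $C_1$ is large, the Vapnik–Chervonenkis inequality [23] shows that every $E_q$ contains at least $\ell/4$ points, except with probability $Ce^{-c\ell}$. Summing $p(y_j)^2$ over these points proves the lemma. □

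**Lemma 3.**

(i) *If $R\ge1$ and $V(R)\ge CD(R)$, then $\Pr(\ln\lambda^{-1}>CR)\le Ce^{-cV(R)}$.*

(ii) *For every $s>0$ there is $C_s$ such that $\mathbb E(\lambda^{-s})\le e^{C_s(1+\omega)}$ whenever $m\ge C_sn$.*

*Proof.* (i) By (14), Lemma 2 applies to every cell. Since $\gamma>1$, the failure probabilities sum to at most $Ce^{-cV(R)}$. Lemma 1 concludes the proof.

(ii) Let $M$ be large, depending on $s$, and let $m/n$ be so large that $M\omega\le N$. For $\max(1,M\omega)\le R\le N$, (6) gives $V(R)\ge M^{\gamma-1}D(R)\ge M^{\gamma-1}R$. Given a constant $C'$, part (i) with $R=\min(L/C,N)$ therefore shows, for $M$ large enough, that
$$\Pr(\ln\lambda^{-1}>L)\le Ce^{-2sL}\tag{17}$$
for $C\max(1,M\omega)\le L\le C'N$.

It remains to prove (17) for $L\ge C'N$, with a suitable $C'$ independent of $s$. If $\lambda<e^{-L}$, then some $p$ with $\|p\|=1$ satisfies $p(y_j)^2\le2e^{-L}$ on a set $Y$ of at least $m/2$ points. Choose $n$ points of $Y$ that maximize the modulus of the interpolation determinant, which is almost surely nonzero. By Cramer's rule, their Lagrange polynomials are bounded by one on $Y$.

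Interpolating $p$ shows that one of these polynomials has uniform norm at least $e^{L/2}/(2n)\ge e^{L/4}$. It depends only on the $n$ chosen points. Apply (15) to it, with the single cell $\Gamma$, and take a union bound over all choices. For $m\ge4n$ and $C'$ large, we get
$$\Pr(\lambda<e^{-L})\le n4^m(Ce^{-cL/N})^{m/4}\le e^{-c'Lm/N}.$$
Since $m/N\ge m/n\ge C_s$, this gives (17). Integration in $L$ proves (ii). □

**Lemma 4.** *Let $n\to\infty$ with $\omega=O(\ln n)$. Then*
$$1\le\mathbb E(T)\le1+o(1)+n^{-1+o(1)}\,\mathbb E(\lambda^{-1}).$$
*Moreover, $1-o(1)\le T\le1+o(1)+n^{-1+o(1)}\lambda^{-1}$ with probability tending to one.*

*Proof.* Here $K/m\le(\ln n)^C$ for large $n$. The lower bounds follow from $T\ge n/\operatorname{tr}\mathbf G$, since $\operatorname{tr}\mathbf G$ has mean $n$ and variance at most $Kn/m=o(n^2)$.

Put $\delta=1/\ln n$ and $t=m\delta^4$. Let $\mathbf G'\preceq\mathbf G$ be obtained by dropping the terms with $S_\Lambda(y_j)>t$. The matrix $\mathbf I-\mathbb E\mathbf G'$ is positive semidefinite. By (4), its trace is at most $t^{1-h}\int S_\Lambda^hd\mu\le(\ln n)^C$.

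By the matrix Bernstein inequality [22], the spectral norm of $\mathbf G'-\mathbb E\mathbf G'$ exceeds $\delta$ with probability at most $2ne^{-c\delta^2m/t}=2ne^{-c\ln^2n}$. Outside this event, all but $(\ln n)^{C+1}$ eigenvalues of $\mathbf G$ are at least $1-2\delta$. This gives the upper bound for $T$. The exceptional event contributes $o(1)$ to $\mathbb E(T)$, by $T\le\lambda^{-1}$, the Cauchy–Schwarz inequality and Lemma 3(ii). □

### 5.2 Test polynomials

Let $\zeta$ be a deterministic function with $0<\zeta\le1$ almost everywhere, and define
$$Y_\zeta:=\frac1{K\|\zeta\|_m^2}\sup\big\{\|p\|_\infty^2:\ p\in\mathbb P_\Lambda,\ |p(y_j)|\le\zeta(y_j)^2\text{ for all }j\big\}.$$

**Lemma 5.**

(i) *$Q\le1+2\,\mathbb E(1/\lambda')$, where $\lambda'$ is the smallest eigenvalue of the Gramian of $m-1$ points.*

(ii) *$\lambda^{-1}\ge Y_\zeta$ and $Q\ge\mathbb E(Y_\zeta)/(4m\|\zeta\|^2)$.*

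*Proof.* (i) Let $v$ be the component of $u$ orthogonal to $\mathbb P_\Lambda$. Then
$$\|u-\Pi^mu\|^2=\|v\|^2+\|\Pi^mv\|^2\le\|v\|^2+\frac1m\sum_j\frac{v(y_j)^2}\lambda .$$
In the $j$-th term, $\lambda$ is at least half the smallest eigenvalue of the Gramian of the other points. That eigenvalue is independent of $y_j$.

(ii) An admissible $p$ has $\|p\|_m\le\|\zeta\|_m$ and $\|p\|^2\ge\|p\|_\infty^2/K$. This gives the first bound. From $p=\sum_jp(y_j)\xi_j$ and the Cauchy–Schwarz inequality, we also get $\sum_j\zeta(y_j)^2\|\xi_j\|^2\ge Y_\zeta/m$.

Apply (2) to $v=\epsilon\zeta$, where $\epsilon$ takes independent random signs on the cells of a finite partition of $\Gamma$. When the points lie in distinct cells, the mean of $\|\Pi^mv\|^2$ over the signs is $\sum_j\zeta(y_j)^2\|\xi_j\|^2$. Refining the partition gives $4Q\|\zeta\|^2\ge\mathbb E(Y_\zeta)/m$. □

We shall use the Fejér polynomials
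$$\chi_\nu(\cos\varphi):=\Big(\frac{\sin(\nu\varphi/2)}{\nu\sin(\varphi/2)}\Big)^2,$$
of degree $\nu-1$. With $x=\nu\varphi/\pi$, they satisfy $\chi_\nu\le\min(1,x^{-2})$, and $\chi_\nu\ge1/3$ for $x\le1$.

**Lemma 6.** *Let $k\ge C$ be an integer.*

(i) *If $V(k)\le cD(k)$, then $\Pr(\lambda^{-1}\ge e^k)\ge1-Ce^{-ck}$ and $Q\ge e^k$.*

(ii) *If $V(k)\le cm$, then $\Pr(\lambda^{-1}\ge e^k)\ge\frac34e^{-CV(k)}$.*

*Proof.* Put $\nu_i=\max(1,\lfloor N_i/(dk)\rfloor)$, $x_i=\nu_i\varphi_i/\pi$ and $X=\prod_i\max(1,x_i)$. Define
$$B=\{x_i\le(6^de)^2\ \forall i\},\qquad\zeta=X^{-k/4}.$$
By (1), $\mu_1(x_i\le x)\le C(x/\nu_i)^\gamma$. For $k\ge4\gamma$ this gives
$$\mu(B)+\|\zeta\|^2\le C\prod_i\nu_i^{-\gamma}\le CV(k)/m.$$
In particular, $K\|\zeta\|^2\le CD(k)^\gamma\le Ck^{d\gamma}$.

Suppose that $B$ contains fewer than $(2d)^{-d}D(k)$ points. Then some nonzero $q$, of degree less than $\min(k/2,N_i/d)$ in each $y_i$, vanishes at all of them. Normalize it by $\sup_{\{X=1\}}|q|=1$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|q|\le2^{dk}X^k$ on $\Gamma$.

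By regularity, the polynomial
$$p=(3^de)^k\,q\prod_i\chi_{\nu_i}(y_i)^k$$
belongs to $\mathbb P_\Lambda$. It has $\|p\|_\infty\ge e^k$, and outside $B$ it satisfies $|p|\le(6^de)^kX^{-k}\le\zeta^2$. If in addition $\|\zeta\|_m^2\le e^{k/2}\|\zeta\|^2$, we conclude that $Y_\zeta\ge ck^{-d\gamma}e^{3k/2}$.

In case (i), both conditions hold with probability at least $1-Ce^{-ck}$, by the Chernoff and Markov inequalities. Also $m\|\zeta\|^2\le Ck^d$. In case (ii), $B$ is empty with probability at least $e^{-CV(k)}$. Given this, the second condition holds with probability at least $1-2e^{-k/2}$. Lemma 5(ii) concludes the proof. □

In the rest of Section 5 we work in the regime (7) and write $y_j=\cos(t_j/n)$ with $t_j\in[0,\pi n]$. By (1), uniformly for $t=O(\omega)$, the points $t_j$ have intensity
$$(1+o(1))\,\kappa\,\omega^{1-\gamma}\gamma t^{\gamma-1}\,dt.\tag{18}$$
The next construction is of Bernstein–Szegő type.

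**Lemma 7.** *We have $\ln Q\ge(A(1)-o(1))\omega$, and $\ln\mathbb E(\lambda^{-s})\ge(sA(s)-o(1))\omega$ for $s>0$. For $x<A(0)$, $\Pr(\ln\lambda^{-1}\ge x\omega)\to1$.*

*Proof.* Fix $b>0$ and $\varepsilon\in(0,1)$. Constants in this proof may depend on them. Put $a=b\omega$ and $k=\lfloor(1-\varepsilon)n\rfloor$. The map
$$y=\cos^2\Big(\frac a{2n}\Big)\frac{z+z^{-1}}2-\sin^2\Big(\frac a{2n}\Big)$$
sends the unit circle onto $[-1,\cos(a/n)]$. For $0\le t<a$, the point $y=\cos(t/n)$ corresponds to $z(t)=e^{-v(t)}$, where
$$\cosh\frac{v(t)}2=\frac{\cos(t/2n)}{\cos(a/2n)},\qquad v(t)\sim\frac{\sqrt{a^2-t^2}}n.$$
Uniformly in $0<t<a$,
$$h(t):=\frac{z(t)-z(0)}{1-z(0)z(t)}=\frac{\sin^2(t/2n)}{\cos^2(a/2n)\,\sinh^2\frac{v(0)+v(t)}2}\sim e^{-g_*(t)},\qquad g_*(t):=2\operatorname{arccosh}\frac at .$$
Set $h=1$ for $t\ge a$, and $Z:=e^{kv(0)}\prod_jh(t_j)$.

The set $\{g_*>\tau\}$ is the interval $(0,a/\cosh(\tau/2))$. Hence (18) and independence give
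$$\ln\mathbb E(Z^{2s})=2s\omega\big((1-\varepsilon)b-\kappa I(s)b^\gamma+o(1)\big).\tag{19}$$
In the same way, $\ln Z$ has mean $\omega((1-\varepsilon)b-\kappa I(0)b^\gamma+o(1))$ and variance $O(\omega)$.

Let $J$ be the number of points with $t_j<a$. Let $B(z)=\sum_rb_rz^r$ be the Blaschke product whose zeros are those $z(t_j)$ that do not exceed $1-1/n$. The derivative of each factor has $L^2$ norm at most $\sqrt{2n}$ on the circle. Therefore
$$\sum_{r\ge k}|b_r|\le Cn^{-1/2}\|B'\|_{L^2}\le CJ.$$
The function $P(y):=\sum_{r<k}b_r(z^{r-k}+z^{k-r})$ is a real polynomial in $y$ of degree at most $k$, and
$$P(y)-z^{-k}B(z)=\sum_{r<k}b_rz^{k-r}-\sum_{r\ge k}b_rz^{r-k}.$$
The right-hand side is holomorphic in the disc and bounded by $C(1+J)$ on the circle, hence in the disc. At each sampling point, either $B(z)=0$ or $|z|\ge1-1/n$. Thus
$$\max_j|P(y_j)|\le C(1+J),\qquad|P(1)|\ge Z-C(1+J).$$

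Take $\zeta=\chi_\nu^{\lceil\gamma\rceil}$ with $\nu=\lfloor\varepsilon n/(4\lceil\gamma\rceil)\rfloor$. Then $P\zeta^2\in\mathbb P_\Lambda$, $\zeta(1)=1$ and $\|\zeta\|^2\le Cn^{-\gamma}$. For large $n$ we have $m\|\zeta\|^2\le1$ and
$$Z^2\le\omega^C(1+Y_\zeta)\quad\text{on the event }\mathcal E:=\{J\le\omega^2,\ \|\zeta\|_m^2\le\omega n^{-\gamma}\}.$$

By Markov's inequality, $\Pr(\mathcal E)\to1$. This remains true if $\mu$ is replaced by the probability measure proportional to $h^{2s}\mu$, which is eventually at most $2\mu$. In other words, $\mathbb E(Z^{2s}\mathbb 1_{\mathcal E})\sim\mathbb E(Z^{2s})$.

All three claims now follow from (19), the estimates for $\ln Z$, Lemma 5(ii) and $Q,\lambda^{-1}\ge1$, on optimizing $b$ and letting $\varepsilon\to0$. □

### 5.3 A large deviation estimate for the smallest eigenvalue

We first show that a single gap at the endpoint is extremal. The inequality (20) below is a form of the harmonic Schwarz lemma, in the spirit of the symmetrization results of [2].

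**Lemma 8.** *Let $F\subset\mathbb R$ be the union of two opposite closed half-lines and finitely many nondegenerate closed intervals, and let $x_0\in\mathbb R\setminus F$. Let $g$ be the Green function of $\mathbb C\setminus F$ with pole $x_0$, extended by zero to $F$. Put*
$$a:=\frac1\pi\int_{\mathbb R}g,\qquad\hat g(t):=g(t)+g(-t).$$
*Then, for every $s>0$,*
$$\int_0^\infty\big(1-e^{-2s\hat g(t)}\big)\gamma t^{\gamma-1}dt\ge2s\,I(s)\,a^\gamma .$$

*Proof.* We claim that
$$\int_{\mathbb R}(g-\tau)_+\le2a\int_\tau^\infty\frac{dx}{\cosh x},\qquad\tau>0.\tag{20}$$
The map $z\mapsto1/(x_0-z)$ sends $F\cup\{\infty\}$ onto a compact set $F^*\subset\mathbb R$. Let $\nu$ be its equilibrium measure. The function
$$\Theta(z):=\int\log\Big(\frac1{x_0-z}-x\Big)d\nu(x)-\ln\operatorname{cap}F^*$$
is holomorphic in the upper half-plane, with $\operatorname{Re}\Theta=g>0$ and $0<\operatorname{Im}\Theta<\pi$.

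In the strip $0<y<\pi$, let $H(x+\mathrm iy)$ be the harmonic measure of the part of the boundary where $|x|>\tau$. It is even in $x$, and
$$H(\mathrm iy)=\frac2\pi\arctan\frac{\sin y}{\sinh\tau}\le\frac2\pi\int_\tau^\infty\frac{dx}{\cosh x}.$$
By evenness, $U(x+\mathrm iy):=\int_0^xH(x'+\mathrm iy)\,dx'$ is harmonic. In the half-strip $x>0$, the function $(x-\tau)_+-U$ is bounded and subharmonic, and it vanishes on the boundary. So it is nonpositive.

Hence $U\circ\Theta$ is a nonnegative harmonic majorant of $(g-\tau)_+$, and it dominates the Poisson integral of the boundary values of that function. The function $g$ is the Poisson integral of its own boundary values. Evaluating at $\mathrm iY$ as $Y\to\infty$, so that $g(\mathrm iY)\to0$, we find
$$\frac{\int(g-\tau)_+}{\int g}\le\limsup_{Y\to\infty}\frac{U(\Theta(\mathrm iY))}{\operatorname{Re}\Theta(\mathrm iY)}\le\max_yH(\mathrm iy).$$
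This proves (20).

Let $\ell(\tau):=|\{t>0:\hat g(t)>\tau\}|$ and $\ell_*(\tau):=a/\cosh(\tau/2)$. Both have integral $\pi a$ over $(0,\infty)$. Since
$$(\hat g(t)-\tau)_+\le(g(t)-\tau/2)_++(g(-t)-\tau/2)_+,$$
(20) gives $\int_\tau^\infty\ell\le\int_\tau^\infty\ell_*$. Thus $\int_0^\tau(\ell-\ell_*)\ge0$ for all $\tau$.

The weight $\gamma t^{\gamma-1}$ is increasing, so its integral over $\{\hat g>\tau\}$ is at least $\ell(\tau)^\gamma$. By convexity, the integral in the lemma is therefore at least
$$2s\int_0^\infty e^{-2s\tau}\ell^\gamma\,d\tau\ge2sI(s)a^\gamma+2s\gamma\int_0^\infty e^{-2s\tau}\ell_*^{\gamma-1}(\ell-\ell_*)\,d\tau .$$
The last integral is nonnegative by integration by parts, because $e^{-2s\tau}\ell_*^{\gamma-1}$ is decreasing. □

**Lemma 9.** *Fix $s>0$, $\varepsilon\in(0,1)$ and $M>0$. Let $W=M\omega$ and $L\ge2\varepsilon\omega$. Let $\mathcal E_L$ be the event that there is an even entire function $f$, of exponential type at most $1+\varepsilon$ and with $\sup_{\mathbb R}|f|=1$, such that $|f(t)|\le e^{-L}$ for all real $|t|\ge W$ and for all $t=t_j$. Then*
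$$\ln\Pr(\mathcal E_L)\le-2s(L-\varepsilon\omega)+s(1+\varepsilon)^{\gamma/(\gamma-1)}A(s)\,\omega+o(\omega).$$

*Proof.* Constants in this proof may depend on $s,\varepsilon,M$. Let $f$ be such a function.

*Step 1: the slit domain.* We have $|f(z)|\le e^{(1+\varepsilon)|\operatorname{Im}z|}$, and $|f'|\le2$ on $\mathbb R$. Hence $|f(x_0)|\ge1/2$ at some $x_0\in\frac12\mathbb Z$. Divide $[-W,W]$ into $2\lceil\sqrt\omega\rceil$ closed intervals $\Delta$ of equal length $\delta\asymp\sqrt\omega$. Call $\Delta$ *low* if $\sup_\Delta|f|\le e^{-L+\varepsilon\omega}$. Let $F$ be the union of the low intervals and of $\{|t|\ge W\}$. This set is symmetric, and $x_0\notin F$ for large $\omega$. Define $g$, $\hat g$ and $a$ as in Lemma 8.

*Step 2: sampling points force zeros.* By Jensen's formula, $f$ has $O(\omega)$ zeros $z_r$ in the disc $|z-x_0|\le4W$. Landau's lemma [21, §3.9] states that if $|f/f(x_0)|\le e^{H}$ on a disc of radius $\rho$ about $x_0$, with $H>1$, then
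$$\Big|\frac{f'(z)}{f(z)}-\sum_{|z_r-x_0|\le\rho/2}\frac1{z-z_r}\Big|\le\frac{CH}\rho\qquad\text{for }|z-x_0|\le\rho/4.$$
Taking $\rho=8W$, we see that $\ln|f(t)|-\sum_r\ln|t-z_r|$ is $C$-Lipschitz on $[-W,W]$.

Put $\Sigma(\Delta):=\sum_r\delta/(\delta+\operatorname{dist}(z_r,\Delta))$. Then $\sum_\Delta\Sigma(\Delta)\le C\omega\ln\omega$. Call $\Delta$ *crowded* if $\Sigma(\Delta)>\omega^{3/4}$. The crowded intervals have total length $O(\omega^{3/4}\ln\omega)$.

If $\Delta$ is not crowded and $t\in\Delta$ is at distance at least $\omega^{-2}$ from every $z_r$, then
$$\sup_\Delta\ln|f|-\ln|f(t)|\le C\delta+\sum_r\ln\Big(1+\frac\delta{|t-z_r|}\Big)\le C\delta+C\,\Sigma(\Delta)\ln\omega<\varepsilon\omega$$
for large $\omega$. Consequently, if $\Delta$ is neither low nor crowded, every $t_j\in\Delta$ lies within $\omega^{-2}$ of a zero of $f$.

Consider the segments $J=[i/\omega,(i+1)/\omega-3\omega^{-2}]$ with $i\in\mathbb N_0$. Let $\mathcal J$ consist of those that lie in such an interval $\Delta$, at distance at least one from its endpoints and from $\pm x_0$. They cover $[0,W]\setminus F$ up to a set of length $o(\omega)$.

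Call $J\in\mathcal J$ *occupied* if it contains some $t_j$. Each occupied $J$ gives two zeros $\pm z_J$ of $f$, and all these zeros are distinct. Harnack's inequality in discs of radius one yields
$$g(z_J)+g(-z_J)\ge g_J:=(1-4/\omega)\sup_J\hat g .$$

*Step 3: the Poisson–Jensen bound.* Write $g(z,z')$ for the Green function of $\mathbb C\setminus F$ with pole $z'$. The function
$$\mathcal M(z):=|\operatorname{Im}z|+\frac1\pi\int_{\mathbb R\setminus F}g(z,x)\,dx$$
is harmonic in $\mathbb C\setminus F$, because the Laplacians of its two terms cancel. Also $\mathcal M(x_0)=a$. Therefore
$$\ln|f(z)|+\sum_{J\text{ occupied}}\big(g(z,z_J)+g(z,-z_J)\big)-(1+\varepsilon)\mathcal M(z)$$
is subharmonic and bounded above. Its upper limit at each point of $F$ is at most $-L+\varepsilon\omega$. The extended maximum principle, evaluated at $x_0$, gives
$$\sum_{J\text{ occupied}}g_J\le(1+\varepsilon)a-L+\varepsilon\omega+\ln2.\tag{21}$$

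*Step 4: the probability of (21).* The point $x_0$, the low intervals and the crowded intervals determine $\mathcal J$, $a$ and the numbers $g_J$. There are only $e^{O(\sqrt\omega)}$ possible choices, and we fix one.

Adding points can only increase the left-hand side of (21). Replacing $m$ by a Poisson number of points with mean $m$ therefore costs at most a factor two. The segments are then occupied independently, with probabilities $\pi_J$. By (18),
$$\pi_J\sim\kappa\omega^{1-\gamma}\int_J\gamma t^{\gamma-1}dt=O(1/\omega),$$
uniformly in $J$. The exponential Markov inequality bounds the logarithm of the probability of (21) by
$$2s\big((1+\varepsilon)a-L+\varepsilon\omega\big)-\sum_{J\in\mathcal J}\pi_J(1-e^{-2sg_J})+C.$$

The intensity (18) is bounded on $[0,W]$, and $\hat g$ vanishes on $F$. By Step 2 and Lemma 8, the sum is at least
$$\kappa\omega^{1-\gamma}\int_0^\infty(1-e^{-2s\hat g})\gamma t^{\gamma-1}dt-o(\omega)\ge2s\kappa\omega^{1-\gamma}I(s)a^\gamma-o(\omega),$$
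uniformly over the choices. By (8),
$$2\max_{a>0}\big((1+\varepsilon)a-\kappa\omega^{1-\gamma}I(s)a^\gamma\big)=(1+\varepsilon)^{\gamma/(\gamma-1)}A(s)\,\omega .$$
A union bound over the choices completes the proof. □

**Theorem 6.** *In the regime (7), for all $x>0$ and $s>0$,*
$$\limsup\ \omega^{-1}\ln\Pr\big(\ln\lambda^{-1}>x\omega\big)\le-s\,(x-A(s)).$$

*Proof.* Fix $0<\varepsilon<\min(1,x/4)$ and $M\ge C_1$. Use the cells of Section 5.1 with $R=\varepsilon\omega$, so that $D(R)=\varepsilon\omega$ and $V(R)=\varepsilon^\gamma\omega$. Call a cell *rich* if $m\mu(B_l)\ge M\omega$, and *poor* otherwise.

By (14), the conclusion of Lemma 2 holds in all rich cells, except with probability $Ce^{-M\omega/(2C_1)}$. Again by (14), poor cells have $\bar l\le l_0$, where $l_0$ depends on $\varepsilon$ and $M$ but not on $n$. If $\gamma'<\gamma$, then by (13) there are eventually no poor cells near $y=-1$. If $\gamma'=\gamma$, the two endpoints are symmetric. So it suffices to treat the poor cells near $y=1$. These lie in $\{t\le M_1\omega\}$, with $M_1:=\pi l_0$.

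Let such a cell be dominant for $p$, and normalize $p$ so that its supremum on the cell is one. By (16),
$$|p(\cos(t/n))|\le C_{\varepsilon,M}(1+|t|/\omega)^C,\qquad t\in\mathbb R.$$
With $k=\lceil(M_1^2+x+1)\omega\rceil$, put
$$f(t):=p(\cos(t/n))\Big(\frac{\sin(\varepsilon t/k)}{\varepsilon t/k}\Big)^k.$$
This function is even, entire of type at most $1+\varepsilon$, and bounded on $\mathbb R$. On the cell the second factor is at least $e^{-\varepsilon^2t^2/k}\ge e^{-\varepsilon\omega}$, so $\sup_{\mathbb R}|f|\ge e^{-\varepsilon\omega}$. For $|t|\ge9k/\varepsilon$ and large $\omega$, we have $|f(t)|\le e^{-k}$.

Take $L=x\omega/2$ in Lemma 9, and let $W\ge9k/\varepsilon$ be a fixed multiple of $\omega$. If $\max_j|p(y_j)|\le e^{-L-\varepsilon\omega}$, then $f/\sup_{\mathbb R}|f|$ shows that $\mathcal E_L$ occurs. Outside $\mathcal E_L$ we therefore have
$$x_l\le\frac{M\omega}m\,e^{2L+2\varepsilon\omega}\max_jp(y_j)^2\le M\omega\,e^{(x+2\varepsilon)\omega}\|p\|_m^2 .$$

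Summing over the dominant cells by Lemma 1, we obtain $\ln\lambda^{-1}\le(x+(C_1+3)\varepsilon)\omega$ for large $\omega$, outside the exceptional events. Hence
$$\limsup\frac1\omega\ln\Pr\big(\ln\lambda^{-1}>(x+(C_1+3)\varepsilon)\omega\big)\le\max\Big\{-\frac M{2C_1},\ -s(x-2\varepsilon)+s(1+\varepsilon)^{\frac\gamma{\gamma-1}}A(s)\Big\}.$$
Apply this with any $x'<x$ in place of $x$ and with $\varepsilon$ small. Then let $M\to\infty$, $\varepsilon\to0$ and $x'\to x$. □

## 6 Conclusions

For beta densities with $\gamma>1$, the behaviour of discrete least squares is governed by one scale $\omega$. At this scale, the number of points in a corner equals the number of local degrees of freedom.

The best approximation error and the offset are amplified by a factor exponential in $\omega$, so they require $m\gtrsim n^\gamma$ points. The fluctuations tolerate $\omega$ of order $\ln n$. In one variable the exponent is $A(0)\omega$ in probability and $A(1)\omega$ in expectation. For analytic targets with Gaussian noise, in the range of Theorem 5, no other estimator improves the exponent in expectation.

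We have not determined the exact constants for $d\ge2$, nor the rates for nonconvex downward closed sets such as hyperbolic crosses.
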